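# Optimal Worst-Case Rates of Scenario Reduction for Dual Decomposition of Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $k$ weighted scenarios can reproduce the Lagrangian bound of a two-stage stochastic mixed-integer program with $n$ first-stage variables. The scenario feasible sets are bounded, the multipliers are confined to a box, and the error is measured uniformly over all first-stage costs in that box. For fixed $n$, the optimal worst-case error has order $k^{-1/2-3/(2n)}$, regardless of the number of scenarios and the dimension of the random data. The optimal order becomes $k^{-1-1/n}$, with a constant depending on the matrices, when the constraint matrices are deterministic and rational, the costs are bounded, and the variables are all continuous or all integer. With mixed-integer recourse, the slower order occurs even if only the right-hand sides are random. The first upper bound holds for all averages of uniformly Lipschitz convex functions, and it extends the optimal approximation theorem for zonoids to Minkowski sums of arbitrary convex bodies. We also prove that equally likely scenarios can be allocated to workers, $k$ to each, so that after one initial round any nonempty set of workers can certify the bound for the whole problem. The loss has order $k^{-1/2-3/(2n)}$ for $n\ge4$, and order $1/k$ in the deterministic-matrix cases above. These are existence results; we do not analyze running times.

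**Key words.** stochastic integer programming, dual decomposition, scenario reduction, discrepancy, asynchronous computing

**AMS subject classifications.** 90C15, 90C11, 49M27, 52A27, 11K38

## 1. Introduction

This paper concerns two-stage stochastic mixed-integer programs (SMIPs), written with one copy of the first-stage decision per scenario:

$$\min_{x,x_j,y_j}\Big\{c^Tx+\sum_{j\in J}p_jq_j^Ty_j:\ x_j=x,\ (x_j,y_j)\in G_j,\ j\in J\Big\}.\tag{1}$$

The scenario set is $J=\{1,\dots,N\}$, the vector $p$ holds the probabilities, and $x\in\mathbb R^n$. The sets

$$G_j:=\{(x,y): Ax\ge b,\ T_jx+W_jy\ge h_j,\ x\in X,\ y\in Y\}$$

are assumed nonempty and bounded, where $X$ and $Y$ require some coordinates to be integer. Let $K$ be a box containing the first-stage components of all the $G_j$, with center $x_0$ and half-diagonal $R>0$.

Dual decomposition [4] relaxes the equations $x_j=x$ and solves the subproblems

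$$D_j(\lambda):=\min\{\lambda^Tx+q_j^Ty:(x,y)\in G_j\}.$$

Fix a trust-region radius $\Delta>0$. For a probability vector $w$ on $J$ and a cost with $\|c\|_\infty\le\Delta$, define

$$z(w,c):=\max\Big\{\sum_jw_jD_j(\lambda_j):\ \sum_jw_j\lambda_j=c,\ \|\lambda_j\|_\infty\le\Delta\Big\}.\tag{2}$$

Then $z(p,c)$ is a lower bound for (1). It equals the full Lagrangian bound as soon as the trust region contains optimal multipliers. We study

$$e(w):=\max_{\|c\|_\infty\le\Delta}|z(p,c)-z(w,c)|,\qquad e_k:=\min\{e(w):|\operatorname{supp}w|\le k\}.\tag{3}$$

Several parallel methods let a subset of the scenarios stand in for all of them [8, 13, 14]. The bundle-trust-region method of Kim, Petra, and Zavala [13] updates its master problem with cuts from whichever workers have finished. One of its trust-region tests extrapolates from those workers to the whole scenario set. It accepts a new lower bound, however, only after every worker has evaluated the same trial point. This raises two questions. How well can a subset of scenarios represent the bound? Can the scenarios be allocated in advance so that every set of workers is representative, whichever ones finish first?

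The first question belongs to scenario reduction. Random sampling gives errors of order $k^{-1/2}$ [21]. Reduction in transportation metrics [7] gives worst-case guarantees of order $k^{-1/s}$ for random data of dimension $s$ [9]. Henrion and Römisch [11] proposed approximating the expected recourse function uniformly instead; see [25] for recent work on reducing SMIPs. For linear recourse, quasi-Monte Carlo methods reach rates close to $k^{-1}$ on the low-order terms of an ANOVA expansion, under assumptions on the density and the geometry [10]. Discrepancy bounds for polytopes with prescribed normals give relative errors of order $k^{-1}$ times a power of $\log k$ [18]. To our knowledge, the optimal rate was not known for general convex recourse or for linear recourse with fixed matrices.

The closest sharp results concern sums of line segments in $\mathbb R^{n+1}$. For these, Bourgain, Lindenstrauss, and Milman [3] proved a lower bound of order $k^{-1/2-3/(2n)}$. Following [2], Matoušek [16] matched it for $n\ge4$, and Siegel [22] completed the remaining dimensions. These upper bounds use the fact that each summand has a single kink along a hyperplane. Results for sums of arbitrary norms [12], and recent results with linear dependence on the dimension [19], have the exponent $1/2$.

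We prove the following orders of error. The constants are independent of $k$ and $N$.

| Problem class | $k$ weighted scenarios | $k$ equally likely scenarios per worker |
|---|---|---|
| All problems (1) | $k^{-1/2-3/(2n)}$ | $k^{-1/2-3/(2n)}$ if $n\ge4$; $k^{-1}\log 2k$ if $n=3$; $k^{-1}$ if $n\le2$ |
| Fixed rational matrices and bounded costs; all variables continuous or all integer | $k^{-1-1/n}$ | $k^{-1}$ |

In the first row, the factor in front is an absolute constant times $n\Delta R$. In the second row it also depends on the matrices and on the cost bound. For fixed $n$, every entry is optimal in the worst case, except possibly for the logarithm when $n=3$. The faster rate also holds for the true objective when the first stage is mixed-integer and the recourse is a linear program with fixed matrices.

We use the partial-coloring scheme of [16], with the treatment of unequal weights in [22], and add two estimates. The first bounds the linearization errors of all scenarios at a small common set of trial points. The second is a sparse multiscale expansion of linear programming value functions.

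Section 2 gives the reduction algorithm and the general rate. Section 3 treats fixed matrices, and Section 4 treats allocation to workers. Section 5 constructs instances that attain the bounds. Section 6 discusses limitations and open questions.

## 2. A Scenario Reduction Algorithm

We begin by expressing (3) in primal terms. By the minimax theorem,

$$F_j(x):=\max_{\|\lambda\|_\infty\le\Delta}\{D_j(\lambda)-\lambda^Tx\}=\min\{q_j^Ty+\Delta\|x'-x\|_1:(x',y)\in\operatorname{conv}G_j\}.\tag{4}$$

Thus $F_j$ is convex on $\mathbb R^n$, with Euclidean Lipschitz constant at most $\sqrt n\Delta$. This holds even if the recourse function is discontinuous or takes infinite values.

**Lemma 2.1.** *For every probability vector $w$ and every $\|c\|_\infty\le\Delta$,*

$$z(w,c)=\min_{x\in K}\Big\{c^Tx+\sum_jw_jF_j(x)\Big\},\qquad e(w)=\max_{x\in K}\Big|\sum_j(p_j-w_j)F_j(x)\Big|.\tag{5}$$

*Proof.* Dualizing the equation in (2) gives the first formula with an infimum over $\mathbb R^n$. If $\bar x$ is the projection of $x$ onto $K$, then (4) gives $F_j(x)=F_j(\bar x)+\Delta\|x-\bar x\|_1$. Hence the infimum is attained in $K$. This also proves "$\le$" in the second formula.

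All subgradients of $\sum_jw_jF_j$ lie in $[-\Delta,\Delta]^n$, so

$$\sum_jw_jF_j(x)=\max_{\|c\|_\infty\le\Delta}\{z(w,c)-c^Tx\}.$$

Comparing this identity for $p$ and $w$ proves "$\ge$". ∎

In particular, a reduced problem remains accurate when integrality or branching constraints are imposed on the common variable $x$ in (5).

Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^n$, and write $\|f\|:=\sup_{\mathbb B}|f|$. Let $\mathcal F$ be a class of functions with $\|f\|\le1$ that is closed under multiplication by numbers in $[0,1]$.

**Definition 2.2.** Let $C_0\ge1$ and $\gamma\in[1/2,2]$. The class $\mathcal F$ is *$(C_0,\gamma)$-balanced* if the following holds for all $m\ge4$, $f_1,\dots,f_m\in\mathcal F$, $\chi^0\in[-1,1]^m$, and $u,u'\in\mathbb R^m$. There is $\chi\in[-1,1]^m$, with at least $m/2$ entries equal to $\pm1$, such that $\zeta:=\chi-\chi^0$ satisfies

$$u^T\zeta=u'^T\zeta=0,\qquad\Big\|\sum_j\zeta_jf_j\Big\|\le C_0m^{1-\gamma}.\tag{6}$$

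It suffices to verify this for $m\ge m_0$, provided that $C_0\ge2m_0^2$. Indeed, the two equations in (6) cut out a nonempty polytope in $[-1,1]^m$. A vertex of it has at most two entries different from $\pm1$, and its error is at most $2m$.

We say that functions $F_j$ are *represented in $\mathcal F$ at scale $\rho$* if

$$f_j(x):=\big(F_j(x_0+Rx)-F_j(x_0)\big)/\rho$$

belongs to $\mathcal F$ for every $j$.

### 2.1. Algorithmic Steps

Given such a representation in a balanced class, the algorithm repeatedly moves probability among the lighter half of the scenarios.

**Algorithm 1** (Scenario reduction)

1. Set $w\leftarrow p$.
2. Let $m:=|\operatorname{supp}w|$. If $m\le k$, return $w$.
3. Let $I$ index the $\lceil m/2\rceil$ smallest positive weights.
4. Apply Definition 2.2 to the functions $(mw_j/2)f_j$, $j\in I$, with $\chi^0=0$, $u=(w_j)_{j\in I}$, and $u'=(w_jF_j(x_0))_{j\in I}$.
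5. If $\chi$ has more entries $+1$ than $-1$, replace it by $-\chi$.
6. Set $w_j\leftarrow(1+\chi_j)w_j$ for $j\in I$, and go to step 2.

**Lemma 2.3.** *Let $k\ge7$, and let the $F_j$ be represented at scale $\rho$ in a $(C_0,\gamma)$-balanced class. Algorithm 1 returns a probability vector $w$ with at most $k$ nonzero entries and*

$$\max_{\|x-x_0\|_2\le R}\Big|\sum_j(p_j-w_j)F_j(x)\Big|\le124\,C_0\rho\,k^{-\gamma}.$$

*Proof.* We have $|I|\ge4$ and $w_j\le2/m$ for $j\in I$, so step 4 is valid. Step 6 preserves nonnegativity, the total weight, and $\sum_jw_jF_j(x_0)$. It removes at least $m/8$ scenarios. On the ball, it changes $\sum_jw_jF_j$ by at most

$$\rho\,(2/m)\,C_0|I|^{1-\gamma}\le8C_0\rho\,m^{-\gamma}.$$

The sizes at which steps are taken exceed $k$, and each is at most $7/8$ of the previous one. The total change is therefore at most $8C_0\rho k^{-\gamma}/(1-\sqrt{7/8})\le124C_0\rho k^{-\gamma}$. ∎

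### 2.2. Convergence Analysis

We rely on the following partial-coloring theorem.

**Lemma 2.4** (Lovett and Meka [15]). *Let $\chi^0\in[-1,1]^m$. Let $v_i\in\mathbb R^m$ be countably many vectors with thresholds $t_i\ge0$ such that $\sum_i\exp(-t_i^2/16)\le m/16$. Then some $\chi\in[-1,1]^m$ has at least $m/2$ entries $\pm1$ and satisfies $|v_i^T(\chi-\chi^0)|\le t_i\|v_i\|_2$ for all $i$.*

The published statement has finitely many vectors and entries arbitrarily close to $\pm1$. Compactness of the cube gives the version above. We call $\exp(-t_i^2/16)$ the *cost* of a constraint, so an equation costs one.

Let $f_1,\dots,f_m$ be convex and 1-Lipschitz on $\mathbb R^n$, and write $f=(f_1,\dots,f_m)$. Fix subgradients $g_j(x)\in\partial f_j(x)$ for $x\in\mathbb B$. Define the vector of cuts generated at $\hat x$, and the Minty map [17] of the average subgradient, by

$$\ell_{\hat x}(x):=\big(f_j(\hat x)+g_j(\hat x)^T(x-\hat x)\big)_{j=1}^m,\qquad\Phi(x):=x+\frac1m\sum_jg_j(x)\in2\mathbb B.$$

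Spacing points by both position and slope goes back to Dudley [5]. The next lemma shows that the average slope controls the cuts of all scenarios together.

**Lemma 2.5.** *If $x,\hat x\in\mathbb B$ and $\|\Phi(x)-\Phi(\hat x)\|_2\le\epsilon$, then $\|f(x)-\ell_{\hat x}(x)\|_2\le\sqrt m\,\epsilon^{3/2}$.*

*Proof.* Put $s_j:=(g_j(x)-g_j(\hat x))^T(x-\hat x)\ge0$. Expanding the square gives

$$\epsilon^2\ge\|x-\hat x\|_2^2+\frac2m\sum_js_j.$$

Hence $s_j\le2\|x-\hat x\|_2\le2\epsilon$ and $\sum_js_j\le m\epsilon^2/2$. By convexity, the $j$th entry of $f(x)-\ell_{\hat x}(x)$ lies in $[0,s_j]$. The squared norm is thus at most $\sum_js_j^2\le m\epsilon^3$. ∎

**Lemma 2.6.** *The convex 1-Lipschitz functions on $\mathbb R^n$ that vanish at $0$ form a $\big(C\sqrt n,\ \tfrac12+\tfrac3{2n}\big)$-balanced class, where $C$ is an absolute constant.*

*Proof.* We may assume $m\ge128$. For $l\ge1$, choose a maximal set $Z_l\subset\mathbb B$ whose images under $\Phi$ are more than $2^{-l}$ apart. Comparing volumes gives $|Z_l|\le(5\cdot2^l)^n$.

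For $x\in\mathbb B$, choose $\hat x_l\in Z_l$ with $\|\Phi(x)-\Phi(\hat x_l)\|_2\le2^{-l}$. Set $L_l:=\ell_{\hat x_l}(x)$ and $L_0:=0$. Lemma 2.5, together with $|f_j(x)|\le1$, gives $\|f(x)-L_l\|_2\le\sqrt m\,2^{-3l/2}$ for all $l\ge0$. Therefore

$$f(x)=\sum_{l\ge1}(L_l-L_{l-1}),\qquad\|L_l-L_{l-1}\|_2\le4\sqrt m\,2^{-3l/2}.\tag{7}$$

The vector $L_l-L_{l-1}$ is a value of an affine map on $\mathbb R^n$. This map is determined by the pair $(\hat x_{l-1},\hat x_l)$, or by $\hat x_1$ alone if $l=1$. So the vector lies in a subspace of dimension at most $n+1$ determined by that pair. The images of the two points under $\Phi$ are at most $3\cdot2^{-l}$ apart. By volume, each $\hat x_l$ has at most $4^n$ possible partners.

Choose a $\frac12$-net of at most $5^{n+1}$ points in the unit sphere of each such subspace. Let $V_l$ be the union of these nets. Then $|V_l|\le(500\cdot2^l)^n\le2^{n(l+9)}$. For every $\zeta\in\mathbb R^m$ and every $x\in\mathbb B$,

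$$|\zeta^T(L_l-L_{l-1})|\le2\|L_l-L_{l-1}\|_2\max_{v\in V_l}|\zeta^Tv|.\tag{8}$$

Let $l_0$ be the largest integer, possibly negative, with $2^{n(l_0+9)}\le m/64$. Give threshold zero to $u$, to $u'$, and to the vectors in $V_l$ for $l\le l_0$. Give threshold $5\sqrt{n(l-l_0)}$ to the vectors in $V_l$ for $l>l_0$. Since $e^{-25/16}<1/4$, the total cost is at most

$$2+\frac{2m}{64}+\frac m{64}\sum_{t\ge1}2^{-nt}\le\frac m{16}.$$

Apply Lemma 2.4. By (7) and (8),

$$\Big\|\sum_j\zeta_jf_j\Big\|\le40\sqrt{mn}\,2^{-3l_0/2}\sum_{t\ge1}\sqrt t\,2^{-3t/2}\le40\sqrt{mn}\,2^{-3l_0/2}.$$

Maximality of $l_0$ gives $2^{-l_0}\le2^{16}m^{-1/n}$, which proves (6). ∎

Lemmas 2.1, 2.3, and 2.6, with $\rho=LR$, now give the general rate.

**Theorem 2.7.** *Let $F_1,\dots,F_N$ be any convex $L$-Lipschitz functions on $\mathbb R^n$, let $p$ be a probability vector, and let $k\ge7$. Some probability vector $w$ with at most $k$ nonzero entries satisfies*

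$$\max_{\|x-x_0\|_2\le R}\Big|\sum_j(p_j-w_j)F_j(x)\Big|\le C\sqrt n\,LR\,k^{-1/2-3/(2n)},$$

*where $C$ is an absolute constant. In particular, every problem (1) has $e_k\le Cn\Delta R\,k^{-1/2-3/(2n)}$.*

For line segments, the following consequence is the theorem of [16, 22].

**Corollary 2.8.** *Let $U_1,\dots,U_N$ be nonempty compact convex subsets of the unit ball of $\mathbb R^{n+1}$, and let $k\ge7$. For some probability vector $w$ with at most $k$ nonzero entries, the Hausdorff distance between $\sum_jp_jU_j$ and $\sum_jw_jU_j$ is at most $C_nk^{-1/2-3/(2n)}$.*

*Proof.* Let $K_i:=(4i,0,\dots,0)+[-1,1]^n$ for $0\le i\le2n+2$, and let $K^*$ be the smallest box containing these cubes. For $i\ge1$, let $\iota_i$ be an affine map taking $K_i$ onto the $i$th facet of $[-1,1]^{n+1}$. Let $M$ bound all $\|\iota_i(x)\|_2$ on $K^*$. Writing $h_U$ for the support function of $U$, define

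$$f_U(x):=\max\Big\{0,\ \max_{1\le i\le2n+2}\big[M(8ix_1-16i^2)+h_U(\iota_i(x))\big]\Big\}.\tag{9}$$

This function is convex, with a Lipschitz constant depending only on $n$.

We have $8ix_1-16i^2=x_1^2-(x_1-4i)^2$. On $K_i$, this quantity exceeds the one for any other index in $\{0,\dots,2n+2\}$ by at least $8$. Hence $f_U=0$ on $K_0$, and the $i$th bracket attains the maximum on $K_i$ for $i\ge1$. Because $\sum_j(p_j-w_j)=0$ and support functions are homogeneous,

$$\max_{\|v\|_2=1}\Big|\sum_j(p_j-w_j)h_{U_j}(v)\Big|\le\max_{x\in K^*}\Big|\sum_j(p_j-w_j)f_{U_j}(x)\Big|.\tag{10}$$

The left side is the Hausdorff distance. Apply Theorem 2.7 to the right side. ∎

## 3. A Fixed-Matrix Variant

We now consider value functions

$$Q_j(x):=\min\{q_j^Ty:\ Wy=h_j-Tx,\ y\ge0\},\qquad\|q_j\|_\infty\le\Gamma,\tag{11}$$

where $W$ has full row rank and $d:=\operatorname{rank}T\ge1$. Both $q_j$ and $h_j$ may vary with the scenario.

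For a finite set $\mathcal A\subset\mathbb B$, let $\mathcal F(\mathcal A,d)$ consist of the finite sums

$$f(x)=\sum_t\alpha_t\max_{a\in S_t}(a^Tx+\beta_{t,a})$$

with $\sum_t|\alpha_t|\le1$, $S_t\subseteq\mathcal A$, $1\le|S_t|\le d+1$, and $\max_a\beta_{t,a}=0$.

### 3.1. Representation of the Recourse Functions

The first step combines the basis decomposition of Walkup and Wets [23] with an identity of Wang and Sun [24]. We include the arguments.

**Lemma 3.1.** *There are a finite set $\mathcal A\subset\mathbb B$ and a constant $C_1$, depending only on $(T,W)$, with the following property. Each $Q_j$ agrees, wherever it is finite, with a function $\hat Q_j:\mathbb R^n\to\mathbb R$ represented in $\mathcal F(\mathcal A,d)$ at scale $C_1\Gamma R$.*

*Proof.* We may assume that $Q_j$ is finite somewhere. Let $\mathcal B$ be the set of bases that are dual feasible for $q_j$. Let $\mathcal C$ be the polyhedral cone of all costs $q$ for which every basis in $\mathcal B$ is dual feasible. For $q\in\mathcal C$, put

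$$\varphi_q(x):=\max_{B\in\mathcal B}q_B^TW_B^{-1}(h_j-Tx).$$

If $Q_j(x)$ is finite, some basis in $\mathcal B$ is primal feasible at $x$. By weak duality, it attains this maximum for every $q\in\mathcal C$. So at such an $x$, the value $\varphi_q(x)$ is linear in $q\in\mathcal C$, and $\varphi_{q_j}(x)=Q_j(x)$.

Fix finitely many generators for each of the finitely many possible cones. Carathéodory's theorem writes $q_j=\sum_r\alpha_rq^r$ with $\alpha_r\ge0$ and linearly independent generators $q^r$. Hence $\sum_r\alpha_r\le C\Gamma$, with $C$ depending only on $W$. Set $\hat Q_j:=\sum_r\alpha_r\varphi_{q^r}$. All slopes of the $\varphi_{q^r}$ belong to a fixed finite subset of the row space of $T$.

It remains to shorten the maxima. Consider affine functions $\ell_a$ with distinct slopes $a\in S$, where $|S|\ge d+2$. Radon's theorem gives disjoint nonempty sets $I,I'\subset S$ whose convex hulls meet. Thus a convex combination of the $\ell_a$ over $I$ differs by a constant from one over $I'$. After interchanging the sets if necessary, $\max_I\ell_a\ge\min_{I'}\ell_a$ everywhere. It follows that

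$$\sum_{E\subseteq I'}(-1)^{|E|}\max_{a\in S\setminus E}\ell_a=0.$$

Indeed, at a given point, adding a minimizing element of $I'$ to $E$ does not change the maximum, so the terms cancel in pairs.

This identity expresses the maximum over $S$ through fewer than $2^{|S|}$ maxima over proper subsets. Repeating it leaves a bounded number of signed maxima, each of at most $d+1$ functions. Substitute $x_0+Rx$, subtract the value at $x=0$ from each maximum, and rescale the slopes into $\mathbb B$. ∎

We next expand the members of $\mathcal F(\mathcal A,d)$ in a fixed dictionary. Each affine piece receives its own dyadic scale, as in hyperbolic cross approximation [6]. In the next two lemmas, $C$ denotes constants that depend only on $\mathcal A$, $n$, and $d$.

**Lemma 3.2.** *There is a countable family of finite sets $\Lambda$ of functions on $\mathbb B$, called layers. The layers have distinct labels $(\sigma,\omega)$, where $\sigma\ge0$ is an integer and $\omega$ determines numbers $\tau\ge0$ and $\kappa\ge1$. They satisfy the following.*

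1. *$|\Lambda|\le C2^{d\sigma-\tau}$, and $\sum_{\Psi\in\Lambda}|\Psi(x)|\le C$ on $\mathbb B$.*
2. *On $\mathbb B$, each $f\in\mathcal F(\mathcal A,d)$ is an affine function plus an absolutely convergent series $\sum_\Lambda\sum_{\Psi\in\Lambda}\theta_\Psi(f)\Psi$, where*
$$\sum_{\Psi\in\Lambda}|\theta_\Psi(f)|\le a_\Lambda:=C2^{-\sigma}\kappa^{-2d-2}.$$
3. *$\sum_\omega2^{-\epsilon\tau}\kappa^{-d-\epsilon}<\infty$ for every $\epsilon>0$.*

*Proof.* Each slope set $S=\{a_0,\dots,a_r\}\subseteq\mathcal A$ with $1\le r\le d$ receives its own layers; singletons give affine functions. By linearity, it suffices to expand $\max_i\eta_i$, where $\eta_i=a_i^Tx+\beta_i$ and $\max_i\beta_i=0$. Raising any $\beta_i<-2$ to $-2$ does not change this function on $\mathbb B$. We may therefore assume $\beta_i\in[-2,0]$, so that $\eta_i\in[-3,1]$.

*Decomposition by scales.* Let $H_0$ be smooth and nondecreasing, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,\infty)$. Put $H_s(t):=H_0(2^st)$, $\psi_0:=H_0$, and $\psi_s:=H_s-H_{s-1}$ for $s\ge1$. For $s\ge1$, the function $\psi_s$ vanishes outside $|t|\le2^{1-s}$.

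The integral

$$M_s(\eta):=\int_{\mathbb R}\Big(\mathbf 1[t>0]-\prod_iH_s(t-\eta_i)\Big)dt$$

differs from $\max_i\eta_i$ by at most $2^{-s}$. Expand the product and let $s\to\infty$ to obtain

$$\max_i\eta_i=\eta_0+\sum_{\mathbf s\in\mathbb Z_{\ge0}^{r+1}}\mu_{\mathbf s}(\eta).$$

Here $\mu_{\mathbf 0}:=M_0(\eta)-\eta_0$, and $\mu_{\mathbf s}:=-\int\prod_i\psi_{s_i}(t-\eta_i)\,dt$ for $\mathbf s\ne\mathbf 0$. Each $\mu_{\mathbf s}$ is unchanged when a common constant is added to all $\eta_i$.

*Localization.* Fix $\mathbf s$. Let $\sigma:=\max_is_i$, let $i^*$ be the first index attaining it, and let $\tau:=\sum_i(\sigma-s_i)$. Regard $\mu_{\mathbf s}$ as a function of the $r$ variables $v_i:=2^{s_i}(\eta_i-\eta_{i^*})$, $i\ne i^*$. For $\mathbf s\ne\mathbf 0$,

$$\mu_{\mathbf s}=-\int\psi_\sigma(t)\prod_{i\ne i^*}\psi_{s_i}(t-2^{-s_i}v_i)\,dt.$$

The integrand is supported in $|t|\le2^{1-\sigma}$. Hence this function and its derivatives in $v$ up to order $2d+2$ are at most $C2^{-\sigma}$ in absolute value. The same bound holds on $[-5,5]^r$ for the fixed smooth function $\mu_{\mathbf 0}$.

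The function $\mu_{\mathbf s}$ vanishes if $|v_i|>4$ for some $i$ with $s_i\ge1$. If $s_i=0$, then $|v_i|\le4$ for every $x\in\mathbb B$. Multiply $\mu_{\mathbf s}$ by a fixed smooth cutoff that equals one on $[-4,4]^r$ and is supported in $[-5,5]^r$. The result, $\phi(v)$, agrees with $\mu_{\mathbf s}$ whenever $x\in\mathbb B$. It satisfies the same derivative bounds with a larger $C$.

*The dictionary.* Write $v=\xi(x)-\bar\beta$, where

$$\xi_i(x):=2^{s_i}(a_i-a_{i^*})^Tx,\qquad\bar\beta_i:=2^{s_i}(\beta_{i^*}-\beta_i).$$

The integer vector $\nu:=\lfloor\bar\beta\rfloor$ has at most $\prod_{i\ne i^*}(5\cdot2^{s_i})\le5^d2^{d\sigma-\tau}$ possible values. The function $\xi\mapsto\phi(\xi-\bar\beta)$ is supported inside the cube $\nu+(-7,7)^r$. Expand it in a real Fourier series on that cube. Integration by parts bounds the coefficients at frequency $\mathbf l\in\mathbb Z^r$ by $C2^{-\sigma}\kappa^{-2d-2}$, where $\kappa:=1+\|\mathbf l\|_2$.

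For fixed $S$, $\mathbf s$, and $\mathbf l$, form one layer from the functions

$$x\mapsto\mathbf 1\big[\xi(x)\in\nu+(-7,7)^r\big]\cos\big(\pi\mathbf l^T\xi(x)/7\big)$$

as $\nu$ varies, and another layer with sines. At most $14^r$ members of a layer are nonzero at any point. Each maximum uses at most one member of each layer. This gives the bounds in statements 1 and 2. The series converges absolutely because the number of vectors $\mathbf s$ with a given $\sigma$ is polynomial in $\sigma$.

Finally, let $\omega$ record $S$, the vector $(\sigma-s_i)_i$, the frequency $\mathbf l$, and the choice of sine or cosine. Statement 3 follows from $r\le d$. ∎

### 3.2. Convergence Analysis

**Lemma 3.3.** *The class $\mathcal F(\mathcal A,d)$ is $(C,1+1/d)$-balanced.*

*Proof.* We may assume $m\ge64(n+3)$. For each dictionary element, put $v_\Psi:=(\theta_\Psi(f_j))_{j=1}^m$. We impose three groups of constraints on $\zeta$, each of cost at most $m/64$.

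First, require $u^T\zeta=u'^T\zeta=0$, and require the affine parts of $\sum_j\zeta_jf_j$ to cancel. These are $n+3$ equations.

Second, let $\vartheta:=\epsilon_0m^{1/d}$, and call a layer *coarse* if $2^\sigma\le\vartheta\,2^{\tau/(2d)}\kappa^{-2}$. Require $v_\Psi^T\zeta=0$ for all elements of coarse layers. Summing first over $\sigma$ and then over $\omega$, Lemma 3.2 bounds their number by

$$C\vartheta^d\sum_\omega2^{-\tau/2}\kappa^{-2d}\le C\epsilon_0^dm.$$

Fix the constant $\epsilon_0>0$ so that this is at most $m/64$.

Third, the remaining layers, called *fine*, satisfy

$$\Sigma:=\sum_{\Lambda\text{ fine}}a_\Lambda^{2/3}\le C\vartheta^{-2/3}\sum_\omega2^{-\tau/(3d)}\kappa^{-4d/3}\le C\vartheta^{-2/3}.$$

For $\Psi$ in a fine layer $\Lambda$, require $|v_\Psi^T\zeta|\le t_\Lambda:=32\,\Sigma^{1/2}a_\Lambda^{2/3}$. Zero vectors need no constraint. Use $e^{-s}\le1/s$ and $\sum_{\Psi\in\Lambda}\|v_\Psi\|_2^2\le ma_\Lambda^2$. The cost of this group is then at most

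$$\sum_{\Lambda\text{ fine}}\sum_{\Psi\in\Lambda}\frac{16\|v_\Psi\|_2^2}{t_\Lambda^2}\le\sum_{\Lambda\text{ fine}}\frac{16\,m\,a_\Lambda^{2/3}}{1024\,\Sigma}=\frac m{64}.$$

Lemma 2.4 applies. By statement 1 of Lemma 3.2,

$$\Big\|\sum_j\zeta_jf_j\Big\|\le C\sum_{\Lambda\text{ fine}}t_\Lambda\le C\Sigma^{3/2}\le Cm^{-1/d}.\qquad∎$$

**Theorem 3.4.** *Let $k\ge7$.*

*(a) For the functions (11), some probability vector $w$ with at most $k$ nonzero entries satisfies*

$$\Big|\sum_j(p_j-w_j)Q_j(x)\Big|\le C(T,W)\,\Gamma R\,k^{-1-1/d}$$

*at every $x$ with $\|x-x_0\|_2\le R$ at which all $Q_j$ are finite.*

*(b) Suppose that $T_j=T$ and $W_j=W$ in (1), that $A,T,W$ are rational, and that the variables are all continuous or all integer. With $\Gamma:=\max\{\Delta,\max_j\|q_j\|_\infty\}$,*

$$e_k\le C(A,T,W)\,\Gamma R\,k^{-1-1/n}.$$

*Proof.* For (a), apply Lemmas 2.3 and 3.3 to the functions $\hat Q_j$ of Lemma 3.1.

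For (b), we have $\operatorname{conv}G_j=\{(x,y):M(x,y)\ge b_j\}$ with a matrix $M$ depending only on $A,T,W$. This is immediate for continuous variables. For integer variables it is [20, Theorem 17.4]: for each rational matrix, one integral matrix describes the integer hulls for all right-hand sides. By (4),

$$F_j(x)=\min\{q_j^Ty+\Delta\mathbf 1^T(s^++s^-):\ M(x',y)\ge b_j,\ x'+s^+-s^-=x,\ s^\pm\ge0\}.$$

After adding slacks and splitting free variables, this has the form (11) with $d=n$. It is finite everywhere, so (a) and Lemma 2.1 apply. ∎

Part (a) places no convexity requirement on the first-stage feasible set. If (11) splits into independent blocks, Lemma 3.1 can be applied to each block. The number $d$ then becomes the largest rank of the corresponding blocks of $T$.

## 4. Static Subproblem Allocation

Static allocation was the faster policy in the experiments of [13], because it preserves warm starts. We show that it can also make every set of workers representative.

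Assume $p_j=1/N$ and $N=Pk$, where $P$ is the number of workers. One initial round of subproblem solves gives the numbers $D_j(0)$. Put $\tilde F_j:=F_j-D_j(0)$. By (4),

$$0\le\tilde F_j\le2\sqrt n\Delta R\quad\text{on }K.$$

**Lemma 4.1.** *Let the functions (4) be represented in a $(C_0,\gamma)$-balanced class at scale $\rho\ge\sqrt n\Delta R$. Let $I\subseteq J$ have size $m\ge1$, and let $0\le m_1\le m$ be an integer. Some $I_1\subseteq I$ of size $m_1$ satisfies*

$$\max_K\Big|\sum_{j\in I_1}\tilde F_j-\frac{m_1}m\sum_{j\in I}\tilde F_j\Big|\le\rho E(m),\qquad E(m):=6+C_0\sum_{i=0}^{\lfloor\log_2m\rfloor}2^{i(1-\gamma)}.$$

*Proof.* Interpret $(1+\chi_j)/2$ as the fraction of scenario $j$ placed in $I_1$, and start with all fractions equal to $m_1/m$. While at least four entries of $\chi$ differ from $\pm1$, apply Definition 2.2 to those entries, with $u=\mathbf 1$ and $u'=(\tilde F_j(x_0))_j$.

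The number of such entries at least halves at each step, so it visits each interval $[2^i,2^{i+1})$ at most once. A step in that interval changes $\sum_j\frac12(1+\chi_j)\tilde F_j$ on $K$ by at most $\rho C_02^{i(1-\gamma)}$.

At the end, at most three fractions are nonintegral, and their sum is an integer. Round them while preserving that sum. This adds an error of at most $6\rho$. ∎

For a nonempty set $I\subseteq J$, let $w^I$ be the uniform probability vector on $I$, and define the offset $o_I:=\sum_j(p_j-w^I_j)D_j(0)$.

**Theorem 4.2.** *Let $p_j=1/N$ and $N=Pk$. There is a partition of $J$ into $P$ sets of size $k$ such that every union $I$ of one or more of these sets satisfies*

$$|z(p,c)-z(w^I,c)-o_I|\le\varepsilon_k\qquad\text{for all }\|c\|_\infty\le\Delta.$$

*Here, with an absolute constant $C$,*

$$\varepsilon_k=Cn\Delta R\cdot\begin{cases}k^{-1},&n\le2,\\k^{-1}\log2k,&n=3,\\k^{-1/2-3/(2n)},&n\ge4.\end{cases}$$

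*Under the assumptions of Theorem 3.4(b), one may take $\varepsilon_k=C(A,T,W)\,\Gamma R/k$.*

*Proof.* Split the workers recursively into two groups whose sizes differ by at most one. Divide their scenarios in the same proportion, using Lemma 4.1. Each child receives between one third and two thirds of its parent's $m$ scenarios. Its average of the $\tilde F_j$ therefore differs from the parent's by at most $3\rho E(m)/m$ on $K$.

Along the path from a worker to the root, the parent sizes are at least $2k$ and grow by factors of at least $3/2$. The quantity $E(m)/C_0$ is $O(1)$ if $\gamma>1$, $O(\log m)$ if $\gamma=1$, and $O(m^{1-\gamma})$ if $\gamma<1$. Summing along the path gives $C_0\rho$ times $O(1/k)$, $O(k^{-1}\log2k)$, and $O(k^{-\gamma})$, respectively.

In the general case, use Lemma 2.6 with $\rho=\sqrt n\Delta R$. The implied constants are absolute, because $|\gamma-1|\ge1/8$ when $n\ne3$. For fixed matrices, use Lemma 3.3 and the representation from the proof of Theorem 3.4(b), taking $C_1\ge\sqrt n$.

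The estimate passes to unions of workers by averaging. Thus $|\sum_j(p_j-w_j^I)F_j-o_I|\le\varepsilon_k$ on $K$, and the first formula in (5) finishes the proof. ∎

Suppose that the workers holding $I$ have evaluated multipliers $\lambda_j$, $j\in I$, which lie in the trust region and have average $c$. Then

$$\frac1{|I|}\sum_{j\in I}D_j(\lambda_j)+o_I-\varepsilon_k$$

is a valid lower bound for (1). The best such multipliers give a bound within $2\varepsilon_k$ of $z(p,c)$. No further answer from the other workers is needed, and $I$ may depend on the solve times in any way.

## 5. Worst-Case Problem Instances

### 5.1. Mixed-Integer Recourse

We use the lower bound of Bourgain, Lindenstrauss, and Milman [3]. If a Minkowski sum of $k$ centered segments in $\mathbb R^{n+1}$ contains the unit ball and is contained in $1+\epsilon$ times that ball, then $\epsilon\ge c_nk^{-1/2-3/(2n)}$. In this section, $c_n$ denotes positive constants depending only on $n$.

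**Theorem 5.1.** *For each $n\ge1$, one can fix $K$, $\Delta$, the constraint matrices, and the second-stage cost so that the following holds. For every $k\ge1$ and all sufficiently large $N$, there are equally likely right-hand sides $h_1,\dots,h_N$ with*

$$e_k\ge c_nk^{-1/2-3/(2n)}.$$

*The first stage is continuous, the recourse is mixed-binary and relatively complete, and $D_j(0)=0$ for all $j$.*

*Proof.* Take $K=K^*$ from Corollary 2.8. For a unit vector $u\in\mathbb R^{n+1}$, let $f_u$ be the function (9) for the segment $[-u,u]$. It is a maximum of $4n+5$ affine functions, so its epigraph over $K$ has at most $m:=\binom{6n+5}{n+1}$ vertices. List them as $(x^t,f_u(x^t))$, $t=1,\dots,m$, with repetitions if necessary.

Let $\Theta$ bound the diameter of $K$ and all values of all $f_u$ on $K$. Let $\Delta$ bound the $\ell_\infty$-norms of all their slopes. Scenario $u$ has variables $x\in K$, $\theta\in[0,\Theta]$, and $s\in\{0,1\}^m$. Its cost is $\theta$, and its constraints are

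$$\theta\ge\Theta\Big(1-\sum_ts_t\Big),\qquad\theta\ge f_u(x^t)-\Theta(1-s_t),\qquad\|x-x^t\|_\infty\le\Theta(1-s_t),$$

the last two for every $t$. When these are written as linear inequalities, only the right-hand sides depend on $u$.

Every $x\in K$ is feasible with $s=0$ and $\theta=\Theta$. Every feasible point satisfies $\theta\ge f_u(x)$, and every listed vertex is feasible. The convex envelope of the recourse function is therefore $f_u$. By the choice of $\Delta$, the function (4) equals $f_u$ on $K$. Its minimum is zero.

Let $\bar h>0$ be the mean of $|u_1|$ on the unit sphere, and let $\eta>0$. By the uniform law of large numbers, for all large $N$ there are unit vectors $u^1,\dots,u^N$ with

$$\Big|\frac1N\sum_j|v^Tu^j|-\bar h\Big|\le\eta\qquad\text{for all }\|v\|_2=1.$$

Use these as the scenarios. Let $w$ have at most $k$ nonzero entries, and put $\epsilon:=e(w)+\eta$. By (5) and (10), the support function of $Z:=\sum_jw_j[-u^j,u^j]$ is within $\epsilon$ of $\bar h$ on the unit sphere.

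If $\epsilon\le\bar h/2$, then $Z/(\bar h-\epsilon)$ lies between the unit ball and $1+4\epsilon/\bar h$ times that ball. The cited bound then gives $\epsilon\ge c_nk^{-1/2-3/(2n)}$. After decreasing $c_n$, this also holds when $\epsilon>\bar h/2$. Choose $\eta$ to be half of this lower bound. ∎

### 5.2. Continuous and Pure Integer Recourse

For an integer $t\ge1$, let $K=[0,t]^n$ and $\Delta=1$. Take equally likely scenarios $\xi\in\{1,\dots,t\}^n$, with cost $y$ and

$$G_\xi:=\{(x,y):\ x\in K,\ 0\le y\le t,\ y\ge x_i-\xi_i\ \text{for all }i\}.\tag{12}$$

The matrix is totally unimodular. Requiring all variables to be integer therefore does not change the convex hull. On $K$, the function (4) is $\phi(x-\xi)$, where $\phi(v):=\max\{0,v_1,\dots,v_n\}$.

**Theorem 5.2.** *For all $n,k\ge1$ and all sufficiently large $t$, the instance (12) has $e_k\ge c_nR\,k^{-1-1/n}$.*

*Proof.* Divide all coordinates by $t$, which divides the error by $t=2R/\sqrt n$. The scenario average is then within $1/t$ of $\int_{[0,1]^n}\phi(x-\xi)\,d\xi$. It suffices to show that

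$$E(x):=\int_{[0,1]^n}\phi(x-\xi)\,d\xi-\sum_{i=1}^kw_i\phi(x-\xi^i)$$

satisfies $\max_{[0,1]^n}|E|\ge c_nk^{-1-1/n}$ for all points $\xi^i$ and all real weights $w_i$.

Let $\mathcal D:=(\partial_1+\dots+\partial_n)\,\partial_1\cdots\partial_n$. Almost everywhere, $\sum_i\partial_i\phi(v)=1-\mathbf 1[v<0]$, where the inequality is componentwise. For smooth compactly supported $g$, integration by parts gives

$$\int\phi(x-\xi)\,\mathcal Dg(x)\,dx=\int_{x<\xi}\partial_1\cdots\partial_ng(x)\,dx=g(\xi).\tag{13}$$

We now use Bakhvalov's device of bumps that avoid the nodes [1]. Divide $[0,1]^n$ into $r^n$ equal cubes, where $r:=\lceil(2k)^{1/n}\rceil$. At least half contain no $\xi^i$ in their interiors. Fix a smooth $g_0$ with support in $(0,1)^n$ and integral one. Let $g$ be the sum of the functions $g_0(r(x-a))$ over the lower corners $a$ of these empty cubes.

Then $g(\xi^i)=0$ for all $i$, $\int g\ge1/2$, and $\|\mathcal Dg\|_{L^1}\le r^{n+1}\|\mathcal Dg_0\|_{L^1}$. By (13),

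$$\frac12\le\int g=\int E\,\mathcal Dg\le r^{n+1}\|\mathcal Dg_0\|_{L^1}\max_{[0,1]^n}|E|.$$

Since $r\le2(2k)^{1/n}$, the claim follows. ∎

### 5.3. Allocation

In Theorem 5.1, take $N$ to be a multiple of $k$. All offsets vanish, and each worker's share is a reduction to $k$ scenarios. Hence Theorem 4.2 has the optimal order for $n\ge4$.

For the remaining cases, take $K=[0,1]^n$, $\Delta=1$, cost $y$, and the constraints $0\le y\le1$ and $y\ge x_1-\xi_j$. Let $\xi_1=0$, and let $\xi_j=1$ for $j>1$. On $K$ we have $F_1(x)=x_1$ and $F_j=0$ for $j>1$, whether or not the variables are integer. All offsets again vanish. If $P\ge2$, the worker holding scenario 1 has error $1/k-1/N\ge1/(2k)$. So the order $1/k$ cannot be improved.

## 6. Summary and Directions of Future Work

For a fixed first-stage dimension and bounded multipliers, we have determined the worst-case accuracy with which $k$ scenarios can reproduce the Lagrangian bound uniformly in the first-stage cost. The order is $k^{-1/2-3/(2n)}$ in general. It is $k^{-1-1/n}$ for continuous or pure integer problems with fixed matrices and bounded costs. Mixed-integer recourse can force the slower order with right-hand-side uncertainty alone. The same estimates give static allocations under which any set of workers can certify a bound for the whole problem.

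The results have practical limits. The general exponent approaches that of random sampling as $n$ grows, and Theorem 5.1 shows that this is unavoidable. The constants for fixed matrices may be very large. We claim no improvement for the unit commitment instances in [13], which have many first-stage variables and few scenarios. Constructing the weights or the allocation also uses information about every scenario. It is therefore most relevant when a problem is solved repeatedly with different first-stage costs or restrictions.

Three questions remain open. The first is how many subproblem solves are needed to construct a reduction with the optimal error. The second is which recourse matrices admit constants polynomial in their size. The third is whether the logarithm in Theorem 4.2 is necessary when $n=3$.
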